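# The Capacity Gain of Non-backtracking Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-backtracking graph neural networks (NBA-GNNs) were proposed to relieve over-squashing, the loss of information in hidden states of fixed size. We determine how much depth and memory this design can save. We measure a finite-precision network by its capacity, the product of its depth and the number of bits per state. Consider an NBA-GNN of depth $T$ that aggregates receiver-independent messages by sum, mean or maximum, on graphs of maximum degree $\Delta$ and with at least $\log\Delta$ bits of precision. We show that a node-based network reproduces it exactly with $O(\min\{T,\Delta\})$ times its capacity. We then prove that this factor is optimal at precision $\Theta(\log\Delta)$, whenever depth, width and degree exceed a constant and depth times width is polynomial in $\Delta$. The lower bound is attained by the standard non-backtracking graph convolution with ReLU activations. It holds on random inputs, against node-based networks of every depth with arbitrary update functions. If backtracking is restored in the convolution, the factor drops to a constant.

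## 1 Introduction

Message-passing neural networks (MPNNs) process a graph by repeatedly updating each node from its neighbors (Gilmer et al., 2017). A node state has fixed size, while the region that it must summarize grows with every layer. The resulting loss of information is called over-squashing (Alon & Yahav, 2021). It can be compensated for with more layers or wider states, and the product of the two is known as the capacity of the network (Loukas, 2020).

Park et al. (2024) proposed a change of architecture instead. Their non-backtracking graph neural network (NBA-GNN) keeps a state on each directed edge and leaves the message $i\to j$ out of the update of $j\to i$. They showed that this enlarges an upper bound on the Jacobian between distant nodes, and they reported large improvements on long-range benchmarks.

However, a comparison of two upper bounds leaves the size of the advantage open. It gives no task on which ordinary message passing must fail, and it places no limit on what a sharper analysis could show. We therefore ask how much additional capacity an MPNN needs in order to match an NBA-GNN.

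**Contribution.** We answer this question for *separable* NBA-GNNs, in which an incoming message is transformed without reference to its receiver and then aggregated by sum, mean or maximum. This class contains the GCN, GIN and GraphSAGE backbones of Park et al. Let $T$ be the depth, $w$ the width, $p$ the precision in bits and $\Delta$ the maximum degree.

First, we show that an anonymous MPNN can recompute every non-backtracking message from short histories kept at the two endpoints. This costs one extra layer and a factor $O(T)$ in width, however large the degrees are.

Next, we show that no exchange of width for depth avoids this cost. We construct a non-backtracking graph convolutional network (NBA-GCN) that loads lookup tables onto its edges and then follows a chain of pointers through them. A narrow MPNN must keep most of each table far from the place where it is needed. We prove that it has to wait for a distant entry after every few lookups, whatever encoding it uses.

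Our results are the following.

- Every separable NBA-GNN with $p\ge\log\Delta$ is simulated exactly by a node-based network of capacity $O(\min\{T,\Delta\}\cdot Twp)$ (Theorem 1).
- For sufficiently large $T,w,\Delta$ with $Tw\le\Delta^{O(1)}$, some NBA-GCN with $p=\Theta(\log\Delta)$ requires capacity $\Omega(\min\{T,\Delta\}\cdot Twp)$, even to predict one output with probability $1/2$ (Theorem 2).
- For the GCN backbone, the gain is due to the non-backtracking rule. The same edge-based network with backtracking gains only a constant factor (Proposition 1).

## 2 Related works

**Non-backtracking and GNNs.** Non-backtracking operators appear in line graph neural networks (Chen et al., 2019), directed message passing (Yang et al., 2019) and NBA-GNNs (Park et al., 2024). Unweighted counts of non-backtracking walks obey a linear recurrence on the nodes, which Mathys et al. (2026) use to build graph sequence models. Our question concerns the nonlinear, degree-normalized updates.

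**Over-squashing and capacity.** Over-squashing is commonly studied through Jacobians (Topping et al., 2022; Di Giovanni et al., 2023). We follow the bit-counting view of Alon & Yahav (2021) and Loukas (2020). The closest work is that of Rohatgi et al. (2024). They simulate edge-based protocols by node-based ones with a factor $O(\Delta)$ in memory, and they prove polynomial separations at constant depth. Their edges may apply arbitrary functions to the states of all adjacent edges. Theorem 1 rules out such separations for separable NBA-GNNs, so a different mechanism is needed here. Appendix A gives details.

**Pointer chasing.** Our task is a variant of pointer chasing (Papadimitriou & Sipser, 1984). Tracking the distance of the next pointer from uniform is the approach of Nisan & Wigderson (1993) and Yehudayoff (2020). Nanongkai et al. (2011) used pointer chasing to obtain lower bounds in networks with long delays. In our setting the delay is caused by limited memory, and it disappears when the nodes are wide enough.

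## 3 Capacity of Non-backtracking Networks

### 3.1 Motivation from Leave-one-out Sums

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with neighborhoods $\mathcal N(i)$, degrees $d_i\le\Delta$ and node features $x_i$. The NBA-GCN of Park et al. (2024, Eq. 5) is

$$
h^{(t+1)}_{j\to i}=h^{(t)}_{j\to i}+\mathrm{ReLU}\Bigg(\frac{1}{d_j-1}\,\mathbf W^{(t)}\sum_{k\in\mathcal N(j)\setminus\{i\}}h^{(t)}_{k\to j}\Bigg).\tag{1}
$$

The sum in (1) is the total of all messages entering $j$, minus $h^{(t)}_{i\to j}$. This has two consequences. A node publishes only one new vector per layer, namely its total, which suggests that the advantage over an MPNN is limited. On the other hand, the omitted term lets each edge read a value that was written on its reverse many layers earlier. The edges can therefore serve as a memory with fast access. The two observations lead to our upper and lower bounds, respectively.

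### 3.2 Model Description

**Separable NBA-GNNs.** Messages are initialized by an encoder, $h^{(0)}_{j\to i}=\phi(x_j,x_i)$, and updated for $0\le t<T$ by

$$
h^{(t+1)}_{j\to i}=\phi^{(t)}\Big(h^{(t)}_{j\to i},\ \mathrm{Agg}\big\{\psi^{(t)}(h^{(t)}_{k\to j}):k\in\mathcal N(j)\setminus\{i\}\big\}\Big).\tag{2}
$$

Braces denote multisets, and $\mathrm{Agg}$ returns the cardinality, the sum and the coordinatewise maximum. As in Park et al., the output at node $i$ is

$$
h_i=\sigma\Big(\rho\big\{h^{(T)}_{j\to i}:j\in\mathcal N(i)\big\},\ \rho\big\{h^{(T)}_{i\to j}:j\in\mathcal N(i)\big\}\Big).\tag{3}
$$

The functions $\phi,\phi^{(t)},\psi^{(t)},\sigma,\rho$ are arbitrary. A *general* NBA-GNN also lets $\psi^{(t)}$ depend on the receiver $h^{(t)}_{j\to i}$, as attention and gating do.

A network has *width* $w$ and *precision* $p$ if, on the inputs considered, all features, messages, values of $\psi^{(t)}$ and outputs are vectors of at most $w$ integers of absolute value below $2^p$. This describes fixed-point arithmetic after rescaling. Aggregation is exact. The *capacity* of the network is $Twp$. All logarithms are to base 2.

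**Node-based networks.** An MPNN has node states $g_i^{(0)}=x_i$ and updates

$$
g^{(t+1)}_i=\Phi^{(t)}\Big(g^{(t)}_i,\big\{\Psi^{(t)}(g^{(t)}_i,g^{(t)}_j):j\in\mathcal N(i)\big\}\Big),
$$

as in Park et al. (2024, Eq. 1). We prove our lower bound for a more powerful model, similar to that of Rohatgi et al. (2024). In a *node protocol*, the initial state of a node is any function of its feature. Each later state is any function of the previous states of the node and its neighbors, and the output is any function of the final state. These functions may depend on the graph, the node, the layer and shared random bits. A node protocol with $L$ layers and $B$ bits per state has capacity $LB$.

### 3.3 Task Description

Fix integers $K\ge2$ and $q,\ell\ge1$, an odd integer $D\ge5$, and an odd multiple $a$ of $D$. Put $N=Da^\ell$ and assume that

$$
N\ge(KDq)^{32}.\tag{4}
$$

We identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$.

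**Chained lookups.** There are $K$ stages. The input $f_r$ of stage $r$ consists of $q$ tables $f_{r,1},\dots,f_{r,q}:\mathbb Z_N\to\mathbb Z_N$. For $z,y\in\mathbb Z_N^q$, define

$$
f_r[z]=\big(f_{r,c}(z_c)\big)_{c\le q},\qquad \mu(y)=\Big(y_c+\sum_{c'\le q}y_{c'}\Big)_{c\le q}\pmod N.
$$

The pointers are $z^0=0$ and $z^r=\mu(f_r[z^{r-1}])$. The map $\mu$ makes each new address depend on all $q$ lookups. The task is to compute $z^K$.

**The graph.** Stage $r$ joins a node $v_{r-1}$ to a node $v_r$ and has four parts.

1. **Trees.** There is a *query tree* with root $v_{r-1}$ and an *answer tree* with root $u_r$. Both are complete $a$-ary trees of height $\ell$. Their leaves are called *readers* and *loaders*, respectively, and each kind is numbered $0,\dots,a^\ell-1$.
2. **Cross edges.** Reader $b$ is adjacent to loader $b'$ when $\lfloor b/D\rfloor=\lfloor b'/D\rfloor$. This edge has *address* $Db+(b'\bmod D)$. Each element of $\mathbb Z_N$ is the address of exactly one cross edge of the stage.
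3. **Rings.** Each loader is the node $o_0$ of its own ring $(o_k)_{k\in\mathbb Z_D}$, in which $o_k$ is adjacent to $o_{k\pm1}$ and $o_{k\pm2}$.
4. **Ports.** The nodes $u_r$ and $v_r$ form a triangle with one further node $u'_r$. These three nodes are called *ports*.

The graph has at most $2KN$ nodes, and all degrees lie in $\{2,4,D+1,D+5,a,a+1,a+2\}$.

Every node feature contains an identifier. If the cross edge with address $x$ joins reader $b$ to some loader, then node $o_{b\bmod D}$ of that loader's ring also carries $(f_{r,c}(x))_{c\le q}$. The output is required at $v_K$.

## 4 Theoretical Analysis

We show that (a) the capacity gain of a separable NBA-GNN is $O(\min\{T,\Delta\})$ and (b) NBA-GCN attains this order. We then examine which parts of the architecture are responsible.

### 4.1 Upper Bound on the Gain

**Theorem 1 (Simulation).** *Consider a separable NBA-GNN of depth $T\ge1$, width $w$ and precision $p$, on graphs of maximum degree at most $\Delta\le2^p$. Its outputs are computed exactly by*

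*(i) a single MPNN with $T+1$ layers and $O(Twp)$ bits per node, which needs no identifiers, and*

*(ii) on each graph, a node protocol with $T+2$ layers and $O(\Delta wp)$ bits per node.*

The proof is in Appendix B. Part (ii) is the simulation of Rohatgi et al. (2024), and it also applies to general NBA-GNNs. The proof of part (i) works over the real numbers as well, where it gives width $O(Tw)$ with no condition on the degrees.

### 4.2 A Matching Lower Bound

Our main result states that Theorem 1 cannot be improved by more than a constant factor.

**Theorem 2 (Optimality).** *For every integer $\gamma\ge1$ there are constants $C,c>0$ with the following property. Let $T,w,\Delta\ge C$ satisfy $Tw\le\Delta^\gamma$, and let $p=\lceil C\log\Delta\rceil$. There exist*

- *a graph with maximum degree at most $\Delta$, at most $\Delta^C$ nodes and a distinguished node $v$,*
- *a distribution on its node features, and*
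- *an NBA-GCN (1) of depth $T$, width $w$ and precision $p$,*

*such that every node protocol that predicts the first coordinate of $h_v$ with probability at least $1/2$ satisfies*

$$
LB\ \ge\ c\,\min\{T,\Delta\}\cdot Twp.
$$

For example, take $\Delta=Tw$. An MPNN with $O(T)$ layers then needs $\Omega(T)$ times as many bits per state as the NBA-GCN. An MPNN with $O(wp)$ bits per state needs $\Omega(T^2)$ layers.

The theorem follows from two lemmas about the task of Section 3.3.

**Lemma 1 (NBA-GCN solves the task).** *There is an absolute constant $C_0$ such that an NBA-GCN of depth $5D+K(2\ell+3)$, width at most $C_0q$ and precision at most $C_0\log N$ outputs $z^K$ at $v_K$ for every input.*

The first $5D$ layers rotate the rings and write each table entry onto its cross edge. After that, a stage takes only $2\ell+3$ layers.

**Lemma 2 (Accuracy of node protocols).** *Let all table entries be independent and uniform. A node protocol with $L$ layers and $B$ bits per node outputs the first coordinate of $z^K$ at $v_K$ with probability at most*

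$$
\frac{560\,LB}{KDq\log N}+\frac6K.
$$

To prove this, we divide time into epochs of order $Dq\log N/B$ layers. The nodes that can reach a port within one epoch hold only a small fraction of the information in the tables. We show that the protocol consequently advances by at most five stages per epoch in expectation. Appendix C contains the proofs.

### 4.3 Ablations

**Restoring backtracking.** Park et al. compare NBA-GCN with a variant, BA-GCN, that keeps the edge states but allows backtracking. In our notation, it replaces the mean in (1) by the mean over all of $\mathcal N(j)$.

**Proposition 1.** *Every BA-GCN of depth $T$, width $w$ and precision $p$ is computed exactly by an MPNN with $T+1$ layers and $O(wp)$ bits per node.*

Theorem 2 therefore also separates NBA-GCN from BA-GCN, by the same order of magnitude.

**Dropping separability.** Part (i) of Theorem 1 does not extend to all receiver-dependent messages. The following example uses the hub bottleneck identified by Rohatgi et al. (2024).

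**Proposition 2.** *Let $\Delta<2^p$ be even and let $w\ge3$. On the star with $\Delta$ leaves, there is a general NBA-GNN of depth one, width $w$ and precision $p$ whose exact simulation by a node protocol requires $LB\ge\Delta(w-2)p/2$.*

Both propositions are proved in Appendix D.

## 5 Conclusion

In the parameter range of Theorem 2, separable non-backtracking updates save a factor $\Theta(\min\{T,\Delta\})$ in capacity in the worst case, and NBA-GCN already attains it. This is a statement about representation at finite precision. The graphs are constructed, the weights are set by hand, and the competing networks use no rewiring or global layers. It remains open how many layers are needed to simulate every separable NBA-GNN with only $O(wp)$ bits per node. Our bound shows that at least order $T^2$ are necessary when the degrees are large.

## A Comparison with Related Works

Rohatgi et al. (2024) exhibit edge protocols with constant depth and constant memory whose simulation by nodes needs polynomial capacity, for instance $\Omega(n)$ on the complete graph $K_n$. In their examples, an edge can single out particular adjacent edges and read their states. A node of high degree then acts as a switch that carries many messages at once.

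A separable NBA-GNN cannot do this. Its edges interact at a node only through one summary of $O(wp)$ bits per layer, and by Theorem 1 its gain at constant depth is constant when $p\ge\log\Delta$. Our lower bound must therefore account for the time at which information becomes available, in addition to its total amount. Lemma 2 shows that the delays of successive lookups add up, even when the protocol prefetches and recodes the tables arbitrarily. Lemma 1 realizes the hard function with the specific layer (1).

## B Proofs for Section 4.1

Subtracting one message from a node total is a standard way to implement belief propagation and directed message passing (Yang et al., 2019). Recovering edge states from broadcast histories appears in Åstrand & Suomela (2010). Part (i) combines these two ideas.

**Proof of Theorem 1.** (i) Let $s_j^{(t)}$ be the following summary of the multiset $\{\psi^{(t)}(h^{(t)}_{k\to j}):k\in\mathcal N(j)\}$: its cardinality, its sum, and the two largest values in each coordinate, counted with multiplicity. Since $d_j\le2^p$, the summary has $O(wp)$ bits.

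Given a summary $s$ and one element $y$ of its multiset, we can compute $\mathrm{Agg}$ of the multiset with $y$ removed. We decrease the cardinality by one and subtract $y$ from the sum. In each coordinate, the new maximum is the second largest value if $y$ attains the largest, and the largest otherwise. Denote the result by $s\ominus y$.

The MPNN maintains $g_j^{(t)}=(x_j,s_j^{(0)},\dots,s_j^{(t-1)})$. We claim that

$$
h^{(t)}_{j\to i}=F_t\big(g_j^{(t)},g_i^{(t)}\big)
$$

for a function $F_t$ that does not depend on the graph. This holds with $F_0=\phi$. If it holds at time $t$, then (2) gives

$$
h^{(t+1)}_{j\to i}=\phi^{(t)}\Big(F_t\big(g_j^{(t)},g_i^{(t)}\big),\ s_j^{(t)}\ominus\psi^{(t)}\big(F_t(g_i^{(t)},g_j^{(t)})\big)\Big).
$$

The right side is a function of $g_j^{(t+1)}$ and $g_i^{(t+1)}$, which proves the claim.

In layer $t+1\le T$, node $i$ aggregates the values $\psi^{(t)}(F_t(g_j^{(t)},g_i^{(t)}))$ over $j\in\mathcal N(i)$ and appends $s_i^{(t)}$ to its state. In layer $T+1$, it evaluates $F_T$ in both directions on each incident edge and applies (3). The begrudgingly backtracking variant of Park et al. is covered by removing nothing when $d_j=1$.

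(ii) After layer $t+1$, node $j$ stores $(h^{(t)}_{j\to i})_{i\in\mathcal N(j)}$ in a fixed order. The first list is computed from the features. Each later list is a function of the preceding lists of $j$ and its neighbors. Layer $T+2$ applies (3). ∎

## C Proofs for Section 4.2

The proof has three parts.

1. We show that NBA-GCN can execute simple register programs, and we write a program for the task (Appendix C.1).
2. We bound the progress of a node protocol in one epoch and sum over the epochs (Appendix C.2).
3. We choose the parameters (Appendix C.3).

### C.1 Proof of Lemma 1

#### C.1.1 Preliminaries

Each directed edge $e$ has integer *registers* and four fixed integer *labels*,

$$
\lambda(e)=(1,\mathrm{cls}(e),\mathrm{addr}(e),\mathrm{base}(e)).
$$

The label $\mathrm{cls}$ partitions the directed edges into classes. On a cross edge leaving reader $b$, the label $\mathrm{addr}$ is the address of the edge and $\mathrm{base}=Db$. These two labels are zero elsewhere. For a register $\mathtt X$ and an edge $e=j\to i$, write

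$$
\langle\mathtt X\rangle_e=\sum_{k\in\mathcal N(j)\setminus\{i\}}\mathtt X(k\to j).
$$

An *instruction* selects a register and a class whose edges all have tails of the same degree. On each edge of the class, it adds $y\cdot\mathbf 1[u\le0]$ to the register. Here $y$ and $u$ are linear forms in the labels and the sums $\langle\cdot\rangle_e$. Their coefficients lie in $\frac1{D-1}\mathbb Z$, and they must take integer values on the class when the instruction is executed.

A *step* executes several instructions simultaneously. An unconditional addition is one instruction with $u=0$. An addition conditioned on an equality, or on membership in an interval, is a difference of two instructions.

#### C.1.2 Executing a Step with One Layer

**Lemma 3.** *Consider a program on the graph of Section 3.3 whose length, labels, coefficients and register values are bounded in absolute value by $N^{O(1)}$. Suppose that register $\mathtt X$ is the target of at most $n_{\mathtt X}\ge1$ instructions in any step. Then an NBA-GCN of width $4+4\sum_{\mathtt X}n_{\mathtt X}$ and precision $O(\log N)$ executes the program with one layer per step. Each register is a fixed linear function of the message on its edge.*

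**Proof.** Let $\bar h_e$ be the mean of the messages summed in (1). It is well defined because all degrees are at least two.

We use four channels for the labels. On the edge $k\to j$, they are initialized to

$$
\sum_{i'\in\mathcal N(j)}\lambda(j\to i')-(d_j-1)\,\lambda(j\to k).
$$

The mean of this vector over $k\in\mathcal N(j)\setminus\{i\}$ is $\lambda(j\to i)$. Thus $\bar h_e$ contains $\lambda(e)$, including the constant 1. The corresponding rows of every weight matrix are zero, so these channels never change.

Register $\mathtt X$ is a signed sum of $4n_{\mathtt X}$ private channels, half with each sign. Initially one positive channel holds the value of the register and the others are zero.

Consider an instruction for class $\kappa$, whose tails have degree $d$. In $y$ and $u$, replace each sum $\langle\mathtt X\rangle_e$ by $d-1$ times the corresponding mean. This gives linear forms $\tilde y,\tilde u$ in $\bar h_e$ that agree with $y,u$ on class $\kappa$. Choose an integer $\Gamma=N^{O(1)}$ such that $|\tilde y|,|\tilde u|\le\Gamma-1$ on all edges and inputs, and put

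$$
G(y,u)=\mathrm{ReLU}(y+\Gamma-2\Gamma u)-\mathrm{ReLU}(\Gamma-2\Gamma u).
$$

For $|y|\le\Gamma$, we have $G(y,u)=y$ if $u\le0$ and $G(y,u)=0$ if $u\ge1$. Now consider

$$
G\big(\tilde y,\ \tilde u+\Gamma(\mathrm{cls}-\kappa)\big)-G\big(\tilde y,\ \mathrm{cls}-\kappa+1\big).\tag{5}
$$

If $\mathrm{cls}>\kappa$, both terms vanish. If $\mathrm{cls}<\kappa$, both equal $\tilde y$ and cancel. If $\mathrm{cls}=\kappa$, then $u$ is an integer and (5) equals $y\cdot\mathbf 1[u\le0]$.

Expression (5) consists of four ReLUs of linear forms in $\bar h_e$, two with each sign. We assign these forms to the rows of $\mathbf W^{(t)}$ belonging to four channels of the target register with the same signs. The residual connection in (1) then executes the instruction. Different instructions of a step use different channels.

All channels remain bounded by $N^{O(1)}$. The linear forms read only labels and registers, which are integers. Hence every channel is a multiple of $1/\Lambda$, where $\Lambda=(D-1)\prod_d(d-1)$ and $d$ ranges over the at most seven distinct degrees. The layer (1) is positively homogeneous, so multiplying the initial messages by $\Lambda=N^{O(1)}$ makes all messages integers. ∎

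#### C.1.3 Loading the Tables

We use six vectors $\mathtt A,\mathtt A',\mathtt C,\mathtt S,\mathtt P,\mathtt U$ of $q$ registers each, and one further register $\mathtt O$.

In each ring, call $e_k=(o_{k+1}\to o_k)$ a *belt edge* and $e'_k=(o_k\to o_{k+2})$ a *return edge*. Each kind forms two classes, according to whether the tail is a loader. The encoder uses the identifiers to initialize the label channels and to set $\mathtt A(e_k)$ to the table entries carried by $o_k$. All other registers start at zero.

A *rotation* consists of four steps, which use uncomputation in the sense of Bennett (1973).

1. On belt edges, $\mathtt A'\mathrel{+}=\langle\mathtt A\rangle$.
2. On return edges, $\mathtt C\mathrel{+}=\langle\mathtt A'\rangle$.
3. On belt edges, $\mathtt A\mathrel{-}=\langle\mathtt C\rangle$.
4. On return edges, $\mathtt C\mathrel{-}=\langle\mathtt A'\rangle$.

Every ring node has exactly one incoming belt edge and one incoming return edge. The edges $e_{k+1},e_k,e'_k$ form a directed triangle, so none of the required terms is omitted from a sum. Let $\alpha_k$ be the value of $\mathtt A(e_k)$ before the rotation. The four steps give, in order,

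$$
\mathtt A'(e_k)=\alpha_{k+1},\qquad \mathtt C(e'_k)=\alpha_{k+1},\qquad \mathtt A(e_{k+1})=0,\qquad \mathtt C(e'_k)=0.
$$

After exchanging the names $\mathtt A$ and $\mathtt A'$, the values have moved by one position and the auxiliary registers are zero again.

For $\beta=0,\dots,D-1$, we execute one storing step followed by one rotation, in all stages at once. The storing step is $\mathtt S\mathrel{+}=\langle\mathtt A\rangle$ on the class of edges from loaders to readers $b$ with $b\bmod D=\beta$. At that moment $\mathtt A(e_0)$ holds the entries of $o_\beta$.

After these $5D$ steps, the edge from loader to reader with address $x$ in stage $r$ holds $\mathtt S=(f_{r,c}(x))_{c\le q}$.

#### C.1.4 Following the Pointers

We process the stages in order, using a separate class for each of the steps below. Before stage $r$, the registers $\mathtt P$ on the edges entering $v_{r-1}$ sum to $z^{r-1}$, and they vanish on the edges from its children. This holds for $r=1$ because $z^0=0$.

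**Query ($\ell$ steps).** Execute $\mathtt P\mathrel{+}=\langle\mathtt P\rangle$ on the downward edges of the query tree, level by level. Every reader then receives $z=z^{r-1}$ from its parent.

**Lookup (one step).** On the edges from readers to loaders, execute for each $c\le q$

$$
\mathtt U_c\mathrel{+}=\Big(\mathbf 1\big[\mathrm{base}\le\langle\mathtt P_c\rangle<\mathrm{base}+D\big]-(D-1)\,\mathbf 1\big[\langle\mathtt P_c\rangle=\mathrm{addr}\big]\Big)\langle\mathtt S_c\rangle.
$$

Only the reader incident to address $z_c$ contributes. Let $\Sigma$ be the sum of $f_{r,c}$ over the $D$ addresses of that reader. On its outgoing edge with address $x$, the non-backtracking rule gives $\langle\mathtt S_c\rangle=\Sigma-f_{r,c}(x)$. The values written to $\mathtt U_c$ therefore sum to

$$
(D-1)\Sigma-(D-1)\big(\Sigma-f_{r,c}(z_c)\big)=(D-1)f_{r,c}(z_c).
$$

**Answer ($\ell$ steps).** Execute $\mathtt U\mathrel{+}=\langle\mathtt U\rangle$ on the upward edges of the answer tree, level by level from the loaders. On the edge $u_r\to u'_r$, the vector $y=\langle\mathtt U\rangle/(D-1)$ now equals $f_r[z]$.

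**Mixing (two steps).** Write $s=\sum_cy_c$. On $u_r\to u'_r$, execute

$$
\mathtt P\mathrel{+}=y,\qquad \mathtt O\mathrel{+}=s-N\sum_{m=1}^{q-1}\mathbf 1[s\ge mN],
$$

so that $\mathtt O=s\bmod N$. Then, on $u'_r\to v_r$, execute for each $c$

$$
\mathtt P_c\mathrel{+}=\langle\mathtt P_c\rangle+\langle\mathtt O\rangle-N\,\mathbf 1\big[\langle\mathtt P_c\rangle+\langle\mathtt O\rangle\ge N\big].
$$

This edge now holds $\mathtt P=z^r$, and $\mathtt P$ vanishes on all other edges entering $v_r$. The condition required for the next stage is restored.

The program has $5D+K(2\ell+3)$ steps. In one step, $\mathtt O$ is the target of at most $q$ instructions and every other register of at most four. By (4), all quantities are $N^{O(1)}$ with an absolute exponent. Lemma 3 gives width $100q+4$ and precision $O(\log N)$. Taking $\rho$ to be the sum and $\sigma$ to be linear in (3) yields $z^K$ at $v_K$. ∎

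### C.2 Proof of Lemma 2

By fixing its random bits, we may assume that the protocol is deterministic. We may also assume that $LB\le KDq\log N$, since otherwise the claimed bound exceeds one. Define the epoch length

$$
\tau=\Big\lfloor\frac{Dq\log N}{56B}\Big\rfloor.
$$

Two properties of $\mu$ will be used. First, each coordinate of $\mu(y)$ involves every $y_c$ with coefficient 1 or 2, and both are units because $N$ is odd. Second, $\mu$ is at most $(q+1)$-to-one. Indeed, $\mu(y)=0$ forces all $y_c$ to be equal and $(q+1)y_1=0$.

#### C.2.1 The Case $\tau=0$

Here $B>Dq\log N/56$, so the claimed bound exceeds one unless $L<K$. Every path from a ring of stage 1 to $v_K$ visits $v_1,\dots,v_K$. For $L<K$, the output therefore does not depend on $f_1$.

Replace $f_1$ by an independent copy and let $\hat z^r$ be the resulting pointers. The first coordinates of $z^1$ and $\hat z^1$ agree with probability $1/N$. If $z^{r-1}\ne\hat z^{r-1}$, the difference of the first coordinates of $z^r$ and $\hat z^r$ involves an entry of $f_r$ with a unit coefficient, so it is uniform. Hence the first coordinates of $z^K$ and $\hat z^K$ agree with probability at most $K/N$.

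Let $\theta$ be the success probability conditional on $f_2,\dots,f_K$. Then $\mathbb E\theta^2$ is the probability that the common output is correct in both runs, which is at most $K/N$. Thus $\mathbb E\theta\le\sqrt{K/N}\le1/K$. From now on we assume $\tau\ge1$.

#### C.2.2 Transcripts

Set

$$
Q=3K^2Dq\log N,\qquad \varepsilon=\frac1{10K^2},\qquad M=\frac Q{\varepsilon^2}.
$$

By (4) and $D\ge5$, we have $\log N\ge74$ and $N^{1/4}\ge\max\{6000K^8Dq^2,\log N\}$. It follows that

$$
(q+1)M\le\varepsilon\sqrt N,\qquad 2Q\le N,\qquad 2^{-Q}\le\varepsilon,\qquad 1/N\le\varepsilon.\tag{6}
$$

The *transcript* $\Pi_t$ lists the states of all $3K$ ports at times $0,\dots,t$. Ports carry no table entries, so $\Pi_0$ is constant. For $t\le L$, the transcript therefore takes at most $2^{3KLB}\le2^Q$ values. Call a value *typical* if its probability is at least $2^{-2Q}$. Then

$$
\Pr[\Pi_t\text{ is not typical}]\le2^{-Q}\le\varepsilon.\tag{7}
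$$

Let $\mathcal V_r$ consist of the two trees of stage $r$, its rings and $u'_r$, and add $v_K$ to $\mathcal V_K$. These sets partition $\mathcal V$. Every edge between different parts joins two ports.

**Lemma 4.** *The states in $\mathcal V_r$ at time $t$ are functions of $f_r$ and $\Pi_t$. Conditionally on $\Pi_t$, the inputs $f_1,\dots,f_K$ are independent and each is uniform on a set. If $\Pi_t$ is typical, each of these sets has density at least $2^{-2Q}$.*

**Proof.** Fix a value $\pi$. Run the nodes of $\mathcal V_r$ on input $f_r$, reading the states of ports outside $\mathcal V_r$ from $\pi$. Let $\Omega_r$ be the set of $f_r$ for which the ports inside $\mathcal V_r$ reproduce $\pi$ up to time $t$. By induction on time, $\Pi_t=\pi$ holds exactly when $f_r\in\Omega_r$ for every $r$, and in that case the separate runs agree with the true run. The probability of $\pi$ is the product of the densities of the sets $\Omega_r$. ∎

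#### C.2.3 Exposed Pointers

Call a distribution on $\mathbb Z_N$ *balanced* if it is within total variation distance $\varepsilon$ of uniform. A fixed vector $z\in\mathbb Z_N^q$ is *exposed for stage $r$ at time $t$* if some coordinate of $\mu(f_r[z])$ is not balanced conditionally on $\Pi_t$. The set of exposed vectors is a function of $\Pi_t$.

The next lemma follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014).

**Lemma 5.** *If $\Pi_t$ is typical, the vectors exposed for stage $r$ lie in a product $X_1\times\dots\times X_q$ with $|X_c|\le M$ for every $c$.*

**Proof.** Start with empty sets $X_c$. While some exposed $z$ lies outside their product, choose an unbalanced coordinate $\xi$ of $\mu(f_r[z])$ and add $z_c$ to $X_c$ for every $c$. Let $\xi_1,\dots,\xi_m$ be the chosen coordinates, viewed as linear forms in $f_r$.

Each $\xi_i$ has a unit coefficient on a table entry that occurs in no earlier form. For uniform $f_r$, the vector $(\xi_1,\dots,\xi_m)$ is therefore uniform on $\mathbb Z_N^m$. By Lemma 4, its conditional law given $\Pi_t$ has relative entropy at most $2Q$ from uniform.

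Relative entropy from a product distribution is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, each marginal contributes at least $2\varepsilon^2$. Thus $m\le Q/\varepsilon^2=M$. ∎

Let $E_r^t$ be the event that $z^{r-1}$ is exposed for stage $r$ at time $t$. It is determined by $\Pi_t$ and $f_1,\dots,f_{r-1}$. Lemma 4 gives the following fact.

**(∗)** *Condition on $\Pi_t,f_1,\dots,f_{r-1}$, and suppose that $E_r^t$ fails. Then every coordinate of $z^r$ is balanced, and $z^r$ is independent of $f_{r+1},\dots,f_K$.*

Under a typical transcript, $E_{r+1}^t$ requires the first coordinate of $z^r$ to lie in a set of size at most $M$ that is determined by $\Pi_t$. For $r<K$, we obtain

$$
\Pr\big[\Pi_t\text{ is typical},\ E_r^t\text{ fails},\ E_{r+1}^t\text{ holds}\big]\le\varepsilon+M/N\le2\varepsilon.\tag{8}
$$

Define the *frontier* $R_t$ as the least $r$ for which $E_r^t$ fails, and put $R_t=K+1$ if there is none. No vector is exposed at time zero, so $R_0=1$.

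#### C.2.4 Snapshots

Fix times $t<t'\le\min\{t+\tau,L\}$. The *snapshot* $Y_r$ lists the states at time $t$ of the nodes of $\mathcal V_r$ within distance $\tau$ of a port. It is a function of $f_r$ and $\Pi_t$. Information moves by one edge per layer, so $\Pi_t,Y_1,\dots,Y_K$ determine $\Pi_{t'}$.

The trees and ports contribute at most $2a^{\ell+1}/(a-1)+2\le3a^\ell$ nodes to $\mathcal V_r$. A ring can be entered only through its loader, so each of the $a^\ell$ rings contributes at most $4\tau$ further nodes to the snapshot. The number of bits in $Y_r$ is thus at most

$$
7\tau a^\ell B=\frac{7\tau BN}{D}\le\frac{qN\log N}{8}.\tag{9}
$$

For a fixed vector $z$, define the list

$$
\mathcal L_r(z)=\big\{y:\ \Pr\big[f_r[z]=y\mid\Pi_t,Y_r\big]\ge N^{-q/2}\big\}.
$$

It has at most $N^{q/2}$ elements. Let $\mathrm{Hit}_r$ be the event that $f_r[z^{r-1}]\in\mathcal L_r(z^{r-1})$. Informally, the required entries are then at least partly available near the ports.

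Write $\mathcal F_r$ for the $\sigma$-algebra generated by $\Pi_t,f_1,\dots,f_r$. Then $E_r^t\in\mathcal F_{r-1}$ and $\mathrm{Hit}_r\in\mathcal F_r$. The next lemma is a version of the entropy bound for random access codes (Ambainis et al., 2002).

**Lemma 6.** *Let $r<K$. If $\Pi_t$ is typical and $E_r^t$ fails, then $\Pr[\mathrm{Hit}_{r+1}\mid\mathcal F_{r-1}]\le1/2$.*

**Proof.** Condition on $\mathcal F_{r-1}$ throughout. By Lemma 4, the law of $f_{r+1}$ is its law given $\Pi_t$. Write $Y=Y_{r+1}$, let $\mathbb H$ denote entropy, and define

$$
\delta_c(x)=\log N-\mathbb H\big(f_{r+1,c}(x)\mid Y,f_{r+1,1},\dots,f_{r+1,c-1}\big)\in[0,\log N].
$$

The chain rule, subadditivity, Lemma 4 and (9) give

$$
\sum_{c,x}\delta_c(x)\le qN\log N-\mathbb H(f_{r+1}\mid Y)\le2Q+\frac{qN\log N}{8}.\tag{10}
$$

Fix $z$ and put $\theta(z)=\Pr[f_{r+1}[z]\in\mathcal L_{r+1}(z)]$. Then

$$
q\log N-\sum_c\delta_c(z_c)\ \le\ \mathbb H(f_{r+1}[z]\mid Y)\ \le\ 1+q\log N-\theta(z)\,\frac{q\log N}{2}.
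$$

The left inequality follows from the chain rule, since further conditioning reduces entropy. For the right inequality, first reveal whether the value lies in the list, and then use the bound on the size of the list. Therefore

$$
\theta(z)\le\frac{2}{q\log N}\Big(1+\sum_c\delta_c(z_c)\Big).
$$

By (∗), the probability of $\mathrm{Hit}_{r+1}$ is $\mathbb E\,\theta(z^r)$, and

$$
\mathbb E\,\delta_c(z^r_c)\le\frac1N\sum_x\delta_c(x)+\varepsilon\log N.
$$

Combining these bounds with (10) and (6) yields

$$
\mathbb E\,\theta(z^r)\le\frac{2(1+2Q/N)}{q\log N}+\frac14+2\varepsilon\le\frac4{74}+\frac14+\frac1{20}<\frac12.\qquad∎
$$

Conversely, a lookup that misses its list almost never leads to an exposed pointer by the end of the epoch.

**Lemma 7.** *For $r<K$,*

$$
\Pr\big[\Pi_{t'}\text{ is typical},\ \mathrm{Hit}_r\text{ fails},\ E_{r+1}^{t'}\text{ holds}\big]\le\varepsilon.
$$

**Proof.** Condition on $\Pi_t$, on $Y_r$ and on all inputs other than $f_r$. This determines $z^{r-1}$ and every snapshot, and hence also $\Pi_{t'}$. By Lemma 4, the conditional law of $f_r$ is its law given only $\Pi_t$ and $Y_r$.

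Suppose that $\Pi_{t'}$ is typical. By Lemma 5 and the bound on the fibers of $\mu$, the event $E_{r+1}^{t'}$ requires $f_r[z^{r-1}]$ to lie in a determined set of at most $(q+1)M^q$ values. Each value outside $\mathcal L_r(z^{r-1})$ has conditional probability below $N^{-q/2}$. The probability in question is therefore at most $(q+1)(M/\sqrt N)^q$, which is at most $\varepsilon$ by (6). ∎

#### C.2.5 Progress in One Epoch

**Lemma 8.** $\mathbb E[R_{t'}-R_t]\le5$.

**Proof.** Call an outcome *regular* if $\Pi_t$ and $\Pi_{t'}$ are typical and, for every $r<K$, neither the event in (8) nor the event in Lemma 7 occurs. By (7), (8) and Lemma 7, irregular outcomes have probability at most $2\varepsilon+3K\varepsilon\le1/(2K)$. Since $R_{t'}-R_t\le K$, they contribute at most $1/2$ to the expectation.

For $r<K$, let $A_r$ be the event that $\Pi_t$ is typical, $E_r^t$ fails and $\mathrm{Hit}_{r+1}$ holds. Then $A_r\in\mathcal F_{r+1}$, and Lemma 6 gives

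$$
\Pr[A_r\mid\mathcal F_{r-1}]\le1/2.\tag{11}
$$

Let $j\ge1$, and consider a regular outcome with $R_t=r$ and $R_{t'}>r+2j$. Then $r+2j\le K$, and $E_s^{t'}$ holds for every $s\le r+2j$. By regularity, $\mathrm{Hit}_s$ holds for every $s\le r+2j-1$, and $E_s^t$ fails for every $s\ge r$. Hence all of

$$
A_r,\ A_{r+2},\ \dots,\ A_{r+2j-2}
$$

occur. The event $\{R_t=r\}$ belongs to $\mathcal F_{r-1}$. Applying (11) successively and summing over $r$ gives

$$
\Pr[\text{regular},\ R_{t'}-R_t>2j]\le2^{-j}.
$$

This bound is trivial for $j=0$. The regular outcomes therefore contribute at most $\sum_{m\ge0}2^{-\lfloor m/2\rfloor}=4$ to the expectation. ∎

#### C.2.6 Main Result

Divide the $L$ layers into $J=\lceil L/\tau\rceil$ epochs of length at most $\tau$. Lemma 8 gives $\mathbb E[R_L-1]\le5J$, so Markov's inequality yields $\Pr[R_L=K+1]\le5J/K$.

If $E_K^L$ holds and $R_L\le K$, then for some $r<K$ the event $E_r^L$ fails while $E_{r+1}^L$ holds. By (7) and (8),

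$$
\Pr[E_K^L]\le\frac{5J}{K}+(2K+1)\varepsilon.
$$

The output at the port $v_K$ is a function of $\Pi_L$. By (∗), the probability that $E_K^L$ fails and the output is correct is at most $1/N+\varepsilon\le2\varepsilon$. The success probability is thus at most

$$
\frac{5J}{K}+(2K+3)\varepsilon\le\frac{5J+1}{K}.
$$

Finally, $\tau\ge1$ implies $\tau\ge Dq\log N/(112B)$. Hence $J\le112LB/(Dq\log N)+1$, which proves Lemma 2. ∎

### C.3 Proof of Theorem 2

Let $D$ be the largest odd integer that is at most $\min\{T,\Delta\}/10$. Let $a$ be the largest odd multiple of $D$ that is at most $\Delta-2$. Put

$$
\ell=64(\gamma+1),\qquad K=\Big\lfloor\frac{T}{4\ell+6}\Big\rfloor,\qquad q=\Big\lfloor\frac w{C_0}\Big\rfloor.
$$

If $C$ is large enough in terms of $\gamma$, then $D\ge5$, $K\ge24$, $q\ge1$ and $a\ge\Delta-2-2D\ge\sqrt\Delta$. Since $Kq\le Tw\le\Delta^\gamma$ and $D\le\Delta$,

$$
(KDq)^{32}\le\Delta^{32(\gamma+1)}\le a^\ell\le N\le\Delta^{\ell+1}.
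$$

Thus (4) holds. The graph has maximum degree $\max\{a+2,D+5\}\le\Delta$ and at most $2KN\le\Delta^C$ nodes.

The network of Lemma 1 has depth $5D+K(2\ell+3)\le T$, width at most $w$ and precision at most $C_0(\ell+1)\log\Delta\le p$. We pad it with zero channels and with layers whose weights are zero. Take $v=v_K$ and uniform tables. Since $6/K\le1/4$, Lemma 2 shows that success probability $1/2$ requires

$$
LB\ge\frac{KDq\log N}{2240}.
$$

Up to constants depending on $\gamma$, the four factors $K$, $D$, $q$ and $\log N$ are at least $T$, $\min\{T,\Delta\}$, $w$ and $p$, respectively. ∎

## D Proofs for Section 4.3

### D.1 Proof of Proposition 1

In BA-GCN, the increment added to $h_{j\to i}$ does not depend on $i$. This remains true if increments are rounded. Hence

$$
h^{(t)}_{j\to i}=\phi(x_j,x_i)+y_j^{(t)},
$$

where $y_j^{(t)}$ is the sum of the first $t$ increments at $j$. As a difference of two messages, $y_j^{(t)}$ has $O(wp)$ bits. An MPNN with state $(x_j,y_j^{(t)})$ can reconstruct every message entering or leaving $j$. It therefore computes each increment in one layer, and the output (3) in one further layer. ∎

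### D.2 Proof of Proposition 2

Give the center the identifier 0 and the leaves the identifiers $1,\dots,\Delta$. Each leaf $k\le\Delta/2$ carries a vector of $w-2$ arbitrary $p$-bit numbers, and all other nodes carry the zero vector. The encoder records both identifiers and the vector of the tail.

Let $\psi^{(0)}(h_{k\to0},h_{0\to i})$ return the vector of $k$ if $i=k+\Delta/2$, and zero otherwise. Let the new message be the sum of these values. After one layer, leaf $k+\Delta/2$ outputs the vector of leaf $k$.

In a node protocol with its random bits fixed, the outputs of the leaves $i>\Delta/2$ are functions of the states of the center. The initial state of the center is constant, so these outputs take at most $2^{LB}$ joint values. An exact simulation must produce $2^{\Delta(w-2)p/2}$ joint values. ∎
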